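# The Topology of the Maximizers of Multi-Information

Claude

*Autonomous unpublished manuscript*

A system of $N$ units with $n_1\le\dots\le n_N$ states has many distributions of maximal multi-information. We ask when they can be deformed into each other without leaving the maximum.

Our main result answers this for all sizes. Apart from one explicit family of three-unit systems, the set of global maximizers is connected exactly if $n_N-1>\sum_{i<N}(n_i-1)$, and each further state of the largest unit raises its connectivity by exactly one. The proof rests on a classification of the support sizes of extremal couplings of uniform distributions. We also find the asymptotics of the smallest support size for coprime sizes, with an optimal error exponent. This corrects a theorem of Ay and Knauf.

*Keywords:* multi-information, infomax principle, transportation polytope, coupling, connectivity, homology.

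## 1. Introduction

Three small systems illustrate the question. For a binary and a ternary unit, Ay and Knauf [AK] found that the maximizers of the mutual information form a hexagon. Now add a second binary unit. A distribution is optimal if both bits are fair and both can be read off from the ternary unit. Three states suffice for this only if the bits are always equal or always different, so the maximizers form two disjoint hexagons. With a fourth state, the large unit can record two fair bits of any correlation, and the set of maximizers is connected again.

For a system that follows an Infomax principle [Ay], connectedness means that any optimal code can be turned continuously into any other at no loss. For two units it is shown in [AK] that this is possible if and only if $n_1<n_2$. Later work has treated optimality conditions [Ma], algorithms [Ra, AH] and averaged versions of the multi-information [MM]. Beyond two units, and beyond equal units (where there are finitely many maximizers), the topology of the set of maximizers does not seem to have been studied.

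We determine its exact degree of connectivity for any number of units of any sizes. This includes the systems for which not even the value of the maximum is known.

## 2. Notation

We write $[m]=\{1,\dots,m\}$. There are $N\ge2$ units with state sets $\Omega_i=[n_i]$, where $2\le n_1\le\dots\le n_N$, and $\Omega=\Omega_1\times\dots\times\Omega_N$. The coordinates are denoted by $X_i$, and the marginals of a distribution $p$ by $p_i$. The points in the support of $p$ are its *atoms*. The *multi-information* of $p$ is
$$I(p)=\sum_{i=1}^N H_p(X_i)-H_p(X_1,\dots,X_N),$$
and $\mathcal G$ is the set of its global maximizers.

The largest unit plays a special role, so we put
$$k:=N-1,\qquad n:=n_N,\qquad \Omega':=\Omega_1\times\dots\times\Omega_k,$$
$$L:=\operatorname{lcm}(n_1,\dots,n_k),\qquad r:=1+\sum_{i=1}^k(n_i-1).$$

For $c\ge0$, a nonempty space is *$c$-connected* if every continuous map into it from a sphere of dimension at most $c$ extends to the ball. By $\widetilde H_j$ we denote reduced integral homology.

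## 3. Two Thresholds for the Size of the Largest Unit

Let $U$ be the polytope of distributions on $\Omega'$ whose $k$ marginals are all uniform. We call its elements *couplings*, and set
$$\nu:=\min_{q\in U}|\operatorname{supp}q|.$$
This minimum is attained at a vertex of $U$. As in [AK], the chain rule gives
$$I(p)=\sum_{i=1}^kH_p(X_i)-H_p(X_1,\dots,X_k\mid X_N)\le\sum_{i=1}^k\ln n_i.\tag{3.1}$$

Let $\mathcal M$ be the set where equality holds. Thus $p\in\mathcal M$ if and only if its marginal $\operatorname{pr}(p)$ on $\Omega'$ is a coupling and $X_N$ determines the other coordinates. The image $\operatorname{pr}(\mathcal M)$ consists of the couplings with at most $n$ atoms. Hence $\mathcal G=\mathcal M$ for $n\ge\nu$, and $\mathcal M=\emptyset$ for $n<\nu$. So $\nu$ is the first threshold.

The second threshold is $r$, the dimension of the space $\mathcal A$ of functions $f(x)=\sum_{i\le k} f_i(x_i)$ on $\Omega'$. Let $\phi(x)\in\mathcal A^*$ be evaluation at $x$. For a nonempty face $F$ of $U$, let $S_F$ be the common support of the points in its relative interior $F^\circ$, and let $\operatorname{rk}F$ be the rank of $\phi(S_F)$. A signed measure $\lambda$ has vanishing marginals exactly if $\sum_x\lambda(x)\phi(x)=0$. Therefore
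$$\dim F=|S_F|-\operatorname{rk}F,\qquad \nu\le\operatorname{rk}F\le r.\tag{3.2}$$
In particular, a coupling is a vertex exactly if the vectors $\phi(x)$ of its atoms are linearly independent. The lower bound in (3.2) holds because $F$ contains a vertex.

We shall use the following result. For a finite set $S$, let $\mathcal H(S)$ be the space of families $(\mu_x)_{x\in S}$ of distributions on $[n]$ with pairwise disjoint supports. It is empty if $|S|>n$. Prescribing the supports decomposes it into cells, and a cell that uses $m$ points of $[n]$ has dimension $m-|S|$. This is the complex $\operatorname{Hom}(K_{|S|},K_n)$ of topological combinatorics.

**Theorem of Babson and Kozlov [BK, Section 4].** *For $2\le|S|\le n$, the space $\mathcal H(S)$ is homotopy equivalent to a wedge of spheres of dimension $n-|S|$.*

The wedge contains at least one sphere. Indeed, exchanging two of the $\mu_x$ has no fixed point, so $\mathcal H(S)$ is not contractible by the Lefschetz theorem.

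For two units, $U$ is a point and $\mathcal M\cong\mathcal H(\Omega_1)$, so this theorem settles the case $N=2$. For more units, $\nu$ depends delicately on the arithmetic of the sizes. The connectivity almost never does.

**Informal Version of Theorem 5.3:** *Up to one family of exceptions, the set of maximizers is disconnected for $n\le r$ and connected for $n>r$. For $n\ge\nu$, its reduced homology occupies exactly the nonnegative degrees from $n-r$ to $n-\nu$.*

Section 4 contains the results on couplings, and Section 5 the topological results. All proofs are given in Section 6.

## 4. The Structure of Extremal Couplings

### 4.1 General Structure

By (3.2), the number of atoms of a vertex of $U$ lies between $\nu$ and $r$. It can be raised in single steps.

**Lemma 4.1.** *If $U$ has a vertex with $s$ atoms and $n_k<s<r$, then it has a vertex with $s+1$ atoms.*

**Theorem 4.2.** *The numbers of atoms of the vertices of $U$ are exactly*

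1. *$\nu,\nu+1,\dots,r$, if $L>n_k$;*
2. *$n_k$ and $n_k+2,n_k+3,\dots,r$, if $L=n_k$ and $k\ge3$;*
3. *$n_k$, if $L=n_k$ and $k\le2$.*

**Remark 4.3.** For $k=2$ one has $\nu=n_1+n_2-\gcd(n_1,n_2)$ [AK, Lo, EL]. In that case part (3) is classical, and part (1) is the main theorem of Etkind and Lev [EL, Theorem 1.2], who construct suitable bipartite forests. For three equal sizes, the related count of the fractional entries of a vertex is studied in [KKL].

### 4.2 The Smallest Support

According to [AK, Theorem 4.4], $\nu$ equals
$$n_{\min}:=\Big|\bigcup_{i\le k}\{t/n_i:t\in[n_i]\}\Big|,$$
which is $r$ for pairwise coprime sizes. The inequality $\nu\le n_{\min}$ is correct, and so is equality for $k\le2$. For $k\ge3$ equality can fail.

**Example 4.4.** For the sizes $3,4,5$ we have $n_{\min}=10$. However, the nine weights $1,2,3,5,7,8,10,12,12$ can be split into three, four or five classes of equal weight:
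$$12+8=12+7+1=10+5+3+2,$$
$$12+3=12+2+1=10+5=8+7,$$
$$12=12=10+2=8+3+1=7+5.$$
Thus $\nu\le9$. This example is known from the puzzle of cutting a cake for an uncertain number of guests [OE].

For large sizes the discrepancy is of leading order. For fixed $k$ and coprime sizes, only the two largest of $n_1,\dots,n_k$ contribute to the main term.

**Theorem 4.5.** *Let $k\ge3$.*

1. *For all sizes,*
$$-\gcd(n_{k-1},n_k)\ \le\ \nu-(n_{k-1}+n_k)\ \le\ 2(k-1)\big\lceil n_{k-1}^{1/(k-1)}\big\rceil^{k-2}.$$
2. *If $n_1<\dots<n_k$ and $n_1,\dots,n_{k-1}$ are pairwise coprime, then*
$$\nu\ \ge\ 2n_1+\tfrac1{30}\,n_1^{1-1/(k-1)}.$$

The sizes $n_i=1+(t+i)\,k!$ are pairwise coprime and have bounded differences as $t\to\infty$. So the exponent $1-1/(k-1)$ in the upper bound is optimal for every $k$. For the sizes $m-1,m,m+1$, a case that has been posed as a cake problem on MathOverflow, we get $\nu=2m+\Theta(\sqrt m)$.

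## 5. Connectivity and Homology of the Set of Global Maximizers

The distributions on $\Omega$ whose first $k$ marginals are uniform form a polytope, and $\mathcal M$ is a union of faces of it. So $\mathcal M$ is a polytopal complex, whose open cells are given by prescribing the support. A cell with $n$ atoms is maximal, since no element of $\mathcal M$ has more atoms.

For a face $F$ of $U$, put $\mathcal H_F:=\mathcal H(S_F)$ and
$$\Psi_F:F\times\mathcal H_F\to\mathcal M,\qquad \Psi_F(q,\mu)(x,t):=q(x)\,\mu_x(t),$$
with value zero for $x\notin S_F$. This map takes $F^\circ\times\mathcal H_F$ homeomorphically onto $\operatorname{pr}^{-1}(F^\circ)$, open cell by open cell. Over the boundary of $F$ it forgets some of the $\mu_x$, so it is cellular.

**Lemma 5.1.**

1. *If $n>r$, then $\mathcal M$ is $(n-r-1)$-connected.*
2. *If $F$ is a vertex or an edge of $U$ with $|S_F|\le n$, then $\widetilde H_{n-\operatorname{rk}F}(\mathcal M)\ne0$.*

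Part (1) uses the face-by-face comparison familiar from diagrams of spaces [ZZ]. Sufficient conditions of a similar kind are known for the colorful Carathéodory theorem [Wd]. The converse, which is our main concern, comes from part (2) and Theorem 4.2.

For $n<\nu$ no general description of the maximizers is known, but we do not need one.

**Lemma 5.2.** *If $n<\nu$, then $\mathcal G$ is disconnected.*

We call a system *exceptional* if
$$N=3,\qquad n_1\mid n_2,\qquad n_2+2\le n_3\le n_1+n_2-1 .$$

**Theorem 5.3.** *Let $c,j\ge0$.*

1. *The set $\mathcal G$ of global maximizers is $c$-connected if and only if*
$$n_N\ \ge\ c+2+\sum_{i=1}^{N-1}(n_i-1).$$
2. *If $n_N\ge\nu$, then $\mathcal G$ has dimension $n_N-\nu$, and*
$$\widetilde H_j(\mathcal G)\ne0\iff n_N-r\le j\le n_N-\nu .$$

*The only exceptions are the cases $c=0$ and $j=0$ for exceptional systems. For these systems $\mathcal G$ is connected.*

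We do not have an exact formula for $\nu$, but part (1) does not involve it.

**Examples 5.4.**

**(1) The Case of Two Units.** Here $\nu=r=n_1$, and for $c=0$ we recover the criterion $n_1<n_2$ of [AK].

**(2) The Case of Binary Units and One Large Unit.** If $n_1=\dots=n_k=2$, then $\nu=2$ and $r=k+1$. Two states of the last unit suffice to attain the bound (3.1). Exactly $k+2$ states are needed to connect the maximizers.

**(3) The Case of Pairwise Coprime Sizes.** Here $r=n_{\min}$. So the number of Ay and Knauf is a threshold after all: $\mathcal G$ is connected if and only if $n_N>n_{\min}$. For $(n_1,n_2,n_3)=(9999,10000,10001)$, the bound (3.1) is attained for all $n_4\ge20401$, but $\mathcal G$ is connected only for $n_4\ge29999$.

## 6. Proofs

We begin with two observations.

**(A)** If $g$ and $h$ are nonconstant functions on a set, some pair of points is separated by both. Indeed, let $g(x)\ne g(y)$. If $h(x)=h(y)$, take $z$ with $h(z)\neq h(x)$. Then one of the pairs $\{x,z\}$, $\{y,z\}$ works.

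**(B)** Let $T$ be a finite set with positive weights. Suppose that for each $i\in[k]$ it is partitioned into $n_i$ numbered classes of equal weight. The class numbers define a map $x:T\to\Omega'$, and the image of the normalized weights is a coupling with at most $|T|$ atoms. Call $\lambda\in\mathbb R^T$ a *relation* if it sums to zero on every class, that is, if $\sum_t\lambda(t)\phi(x(t))=0$. If zero is the only relation, the coupling is a vertex with $|T|$ atoms.

**Proof of Lemma 4.1.**

*Case 1: $L\nmid s$.* Let $q$ be a vertex with support $S$, $|S|=s$. It is not constant on $S$, since otherwise every $n_i$ with $i\le k$ would divide $s$.

As $s<r$, some nonzero $f\in\mathcal A$ vanishes on $S$. Then $f$ is not constant, so some $f_i$ is not constant. Every state of unit $i$ occurs in $S$. By (A) there are $x,y\in S$ with
$$f_i(x_i)\ne f_i(y_i),\qquad q(x)>q(y).$$
Let $x',y'$ arise from $x,y$ by exchanging their $i$th coordinates. Then $f(x')=-f(y')\ne0$, so $x'$ and $y'$ are distinct and lie outside $S$. The coupling
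$$q+q(y)\,(\delta_{x'}+\delta_{y'}-\delta_x-\delta_y)$$
has support $S'=(S\setminus\{y\})\cup\{x',y'\}$, of size $s+1$.

Since $\phi(y)=\phi(x')+\phi(y')-\phi(x)$, the span of $\phi(S')$ contains that of $\phi(S)$. It is strictly larger because $f(x')\neq0$. Hence the new coupling is a vertex.

In the remaining cases $L\mid s$. Then $2n_k\le s<r$, which forces $k\ge3$.

*Case 2: $L\mid s$ and $n_k=2$.* Here $4\le s\le k$. Give the points $0,1,\dots,s$ the weights $s-2,1,\dots,1$. For $i\le s$, let partition $i$ consist of $\{0,i\}$ and its complement. For $i>s$, repeat partition 1. A relation satisfies $\lambda(i)=-\lambda(0)$ for $i\in[s]$ and has total sum zero, so it vanishes. Now (B) applies.

*Case 3: $L\mid s$ and $n_k\ge3$.* We may assume that at most three of $n_1,\dots,n_k$ equal $s/2$. Otherwise we drop all but three of these units, which leaves $r\ge3n_k-2>s$, and restore them at the end as copies of unit $k$.

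Let $T$ consist of a point $a$ of weight 3, points $b_1,b_2,b_3$ of weight 1, and $s-3$ *ordinary* points of weight 2. So $|T|=s+1$, and the total weight is $2s$. Put $h_i=s/n_i\ge2$. We consider all systems of partitions in which partition $i$ has the following classes, where $j\equiv i\pmod 3$:

- one class consisting of $a$, $b_j$ and $h_i-2$ ordinary points;
- one class consisting of the other two $b$'s and $h_i-1$ ordinary points;
- $n_i-2$ classes of $h_i$ ordinary points each.

Choose a system whose space of relations has minimal dimension. By (B) it suffices to show that this dimension is zero. Suppose that $\lambda\ne0$ is a relation. Then the vectors $\phi(x(t))$ have rank at most $s<r$, so some nonzero $f\in\mathcal A$ vanishes at all $x(t)$.

First, $\lambda$ is not constant on the ordinary points. If it were, a class of the third kind in partition $k$ would show that the constant is zero. Partitions $1,2,3$ would then show that any two of the $\lambda(b_j)$ sum to zero. So these would vanish, and so would $\lambda(a)$.

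Second, for some $i$ the function $t\mapsto f_i(x_i(t))$ is not constant on the ordinary points. Otherwise the $k$ constants sum to zero. Subtracting them, we may assume that each $f_i$ vanishes on all classes containing an ordinary point. The only other classes are the classes $\{a,b_j\}$ of the partitions with $h_i=2$. These indices $i$ are among $k-2,k-1,k$, so they belong to different $j$. Evaluating $f$ at $x(b_j)$ shows that $f_i$ vanishes on such a class too. Hence $f=0$, a contradiction.

By (A) there are ordinary points $t,u$ with $\lambda(t)\ne\lambda(u)$ and $f_i(x_i(t))\ne f_i(x_i(u))$. Exchange them in partition $i$. This adds a vector $w\in\mathcal A^*$ with $w(f)\ne0$ to $\phi(x(t))$, and subtracts it from $\phi(x(u))$. A relation $\lambda'$ of the new system therefore satisfies
$$\sum_{v\in T}\lambda'(v)\phi(x(v))+\big(\lambda'(t)-\lambda'(u)\big)w=0 .$$
Evaluation at $f$ gives $\lambda'(t)=\lambda'(u)$. So every new relation is an old one, and $\lambda$ is not a new one. This contradicts minimality. $\square$

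**Proof of Theorem 4.2.** Every coupling has at least $n_k$ atoms. If it has exactly $n_k$, their $k$th coordinates are distinct and their masses equal $1/n_k$. It is then a vertex, and $L=n_k$. So for $L>n_k$ we have $\nu>n_k$, and Lemma 4.1 gives (1).

Now let $L=n_k$. The uniform distribution $v$ on the points $(\lceil tn_i/n_k\rceil)_{i\le k}$, $t\in[n_k]$, is a coupling. Hence $\nu=n_k$. Moreover,
$$\text{no coupling has exactly } n_k+1\text{ atoms.}\tag{6.1}$$
Indeed, exactly two atoms would share their $k$th coordinate. Their masses would lie in $(0,1/n_k)$, and all other masses would equal $1/n_k$. These two atoms differ in some coordinate $i$. The $i$th marginal would then take a value outside $\frac1{n_k}\mathbb Z$, although $n_i\mid n_k$.

For $k\ge3$, replace the atoms $(1,\dots,1)$ and $(n_1,\dots,n_k)$ of $v$ by the four atoms
$$(1,1,1,\dots,1),\quad(n_1,n_2,1,\dots,1),\quad(1,n_2,n_3,\dots,n_k),\quad(n_1,1,n_3,\dots,n_k),$$
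each of mass $1/(2n_k)$. The marginals are unchanged. The four vectors $\phi(x)$ are independent, and each other atom is alone in its state of unit $k$. We obtain a vertex with $n_k+2$ atoms, and Lemma 4.1 gives (2).

Part (3) is trivial for $k=1$. For $k=2$, the transportation polytope $n_2U$ has integer margins and hence integer vertices. $\square$

**Proof of Theorem 4.5.** Put $d=k-1$.

**(1)** The lower bound follows from Remark 4.3, applied to the marginal on the units $k-1$ and $k$.

For the upper bound, take $n_k$ bars of length one and put $\sigma_i=n_k/n_i\ge1$. We cut the bars so that, for each $i\in[d]$, the pieces can be grouped into $n_i$ classes of length $\sigma_i$. The bars themselves are the classes for $i=k$. By (B), the number of pieces then bounds $\nu$.

Let $R=\lceil n_{k-1}^{1/d}\rceil$ and $\ell=R^{d-1}$. Let $Z$ consist of the lexicographically first $n_{k-1}$ points of $\{0,\dots,R-1\}^d$, and put $\xi_z=\sum_{i\le d} z_i\sigma_i$. Label $n_{k-1}$ of the bars by the points of $Z$. Cut bar $z$ at distance $\xi_z-\lfloor\xi_z\rfloor$ from its left end.

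Fix $i\in[d]$. We claim that $u=\max(n_i-2\ell,0)$ disjoint classes of length $\sigma_i$ can be formed from these pieces. Assume $u>0$. The set $Z$ splits into at most $\ell$ runs $z,z+e_i,z+2e_i,\dots$, which have at least $n_{k-1}-\ell\ge u$ steps in total. Shorten or discard runs until exactly $u$ steps remain.

Give each remaining run its own copy of the real line, and place each of its bars $z$ on the slot $[\lfloor\xi_z\rfloor,\lfloor\xi_z\rfloor+1]$. These slots are distinct because $\sigma_i\ge1$. A run with $u'$ steps extends over at most $u'\sigma_i+2$ slots. All runs together thus extend over at most
$$u\sigma_i+2\ell=n_k-2\ell(\sigma_i-1)\le n_k$$
slots, so the bars not yet placed suffice to fill the gaps. The cuts in consecutive bars of a run are now exactly $\sigma_i$ apart. The material between them forms a class, and the claim follows.

The remaining material has length $(n_i-u)\sigma_i$. Lined up, it is divided into the missing $n_i-u\le2\ell$ classes by fewer than $2\ell$ cuts. We make these additional cuts for every $i\in[d]$, which does not spoil the other groupings. In the end there are at most $n_k+n_{k-1}+2d\ell$ pieces.

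**(2)** Take a coupling with $s$ atoms and put $e=s-2n_1$. Each unit $i$ divides the atoms into $n_i$ classes of mass $1/n_i$. Let $g(t)$ be the number of atoms of mass $t$. This function on $\mathbb R$ has finite support in $(0,1/n_k]$. Put $\rho_i(t)=1/n_i-t$. The masses in a class of two atoms are exchanged by $\rho_i$. Therefore $\|g-g\circ\rho_i\|_1$ is at most twice the number of atoms in the other classes of unit $i$.

For $i<k$ every class has at least two atoms, and the excesses over two sum to $s-2n_i\le e$. So at most $3e$ atoms lie in larger classes, and
$$\|g-g\circ\rho_i\|_1\le6e .$$
The nontrivial translation $\rho_1\circ\rho_2$ thus changes $g$ by at most $12e$ in norm. Along each of its orbits, $g$ starts and ends at zero. Hence $\max g\le6e$.

Consequently, unit $k$ has at most $6e$ classes with a single atom. The excesses of its classes with more than two atoms sum to at most $7e$, so these classes contain at most $21e$ atoms. This gives $\|g-g\circ\rho_k\|_1\le54e$. With $\alpha_i=1/n_i-1/n_k>0$ we obtain
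$$\sum_t\big(g(t)-g(t+\alpha_i)\big)^+=\tfrac12\|g-g(\cdot+\alpha_i)\|_1\le30e\qquad(i\in[d]).\tag{6.2}$$

Split each level set $\{g\ge1\},\{g\ge2\},\dots$ into blocks $B$ according to the cosets of $\sum_{i\le k}\frac1{n_i}\mathbb Z$. Let $\beta_i(B)$ count the $t\in B$ with $t+\alpha_i\notin B$. Then $\sum_B|B|=s$, and $\sum_B\beta_i(B)\le30e$ by (6.2).

Reduction modulo $1/n_k$ is injective on $B$. It maps $B$ into a coset of the group generated by the residues of $\alpha_1,\dots,\alpha_d$. The order of the $i$th residue divides $n_i$, so by coprimality this group is the direct product of the $d$ cyclic groups.

Every line in direction $i$ that meets the image of $B$ contains the image of a point counted by $\beta_i(B)$: keep adding $\alpha_i$ until $B$ is left. So the projection along direction $i$ has at most $\beta_i(B)$ points. By the Loomis–Whitney inequality [LW], $|B|^{d-1}$ is at most the product of the sizes of these $d$ projections. Hence
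$$s^{1-1/d}\le\sum_B|B|^{1-1/d}\le\sum_B\frac1d\sum_{i=1}^d\beta_i(B)\le30e .$$
Since $s\ge n_1$, the assertion follows. $\square$

**Proof of Lemma 5.1.**

**(1)** Let $W\supset\mathcal M$ be the mapping cylinder of $\operatorname{pr}:\mathcal M\to U$. It is contractible because $U$ is convex. It thus suffices to show that the pair $(W,\mathcal M)$ is $(n-r)$-connected.

List the nonempty faces of $U$ by increasing dimension. Let $W_t$ be the union of $\mathcal M$ and the part of $W$ over the first $t$ faces. Let $F$ be the $t$th face, and let $C\mathcal H_F$ be the cone over $\mathcal H_F$, understood as a point if $\mathcal H_F$ is empty. Using the cone parameter as the cylinder parameter, we extend $\Psi_F$ to a map $F\times C\mathcal H_F\to W_t$. It sends
$$B_F:=(\partial F\times C\mathcal H_F)\cup(F\times\mathcal H_F)$$
into $W_{t-1}$, and the complement of $B_F$ bijectively onto $W_t\setminus W_{t-1}$. All these spaces are compact Hausdorff. So $W_t$ arises from $W_{t-1}$ by attaching the contractible complex $F\times C\mathcal H_F$ along $B_F$.

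The space $B_F$ is the join $\partial F*\mathcal H_F$. If $|S_F|\le n$, then by [BK] it is homotopy equivalent to a wedge of spheres of dimension
$$\dim F+n-|S_F|=n-\operatorname{rk}F\ge n-r.$$
If $|S_F|>n$, it is a sphere of dimension $\dim F-1\ge|S_F|-r-1\ge n-r$. In both cases the CW pair $(F\times C\mathcal H_F,B_F)$ is $(n-r)$-connected. Hence so is every pair $(W_t,W_{t-1})$, and therefore $(W,\mathcal M)$.

**(2)** Put $s=|S_F|$. By [BK] and the remark following that theorem, $\mathcal H_F$ carries a nonzero reduced cellular cycle $z$ of dimension $n-s$. Its cells use all $n$ states. The image $\zeta$ of $F\times z$ under $\Psi_F$ is thus a nonzero chain of dimension $n-\operatorname{rk}F$, consisting of maximal cells over $F^\circ$.

If $F$ is a vertex, $\zeta$ is a reduced cycle. If $F$ is an edge with endpoints $u,v$, then $\partial\zeta$ is the difference of two reduced cycles of dimension $n-s$, lying in $\operatorname{pr}^{-1}(u)\cong\mathcal H_u$ and $\operatorname{pr}^{-1}(v)\cong\mathcal H_v$. As $|S_u|,|S_v|<s$, both cycles bound in these fibres by [BK]. So we can complete $\zeta$ to a cycle without changing it over $F^\circ$.

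In either case we have a reduced cycle with a nonzero coefficient on a maximal cell. Such a cycle is not a boundary. $\square$

**Proof of Lemma 5.2.** Let $p\in\mathcal G$.

*All marginals of $p$ are strictly positive.* Suppose that unit $i$ has an unused state. If two atoms had the same $i$th coordinate, we could change this coordinate in one of them to the unused state. That would increase $H(X_i)$ and keep all other entropies in the definition of $I$ fixed. So the atoms have distinct $i$th coordinates, and there are fewer than $n_i\le n_N$ of them.

Hence unit $N$ has an unused state too. By the same argument, $X_N$ determines the other coordinates, and $I(p)=\sum_{j\le k}H_p(X_j)$. Since $\mathcal M=\emptyset$, there are $j\le k$ and states $u,v$ with $p_j(u)>p_j(v)$. Split off a small mass from an atom with $j$th coordinate $u$. Change the $j$th coordinate of this part to $v$, and its $N$th coordinate to the unused state. Then $X_N$ still determines the other coordinates, $H(X_j)$ grows, and the other marginals of index at most $k$ are unchanged. This contradicts maximality.

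*The support is locally constant on $\mathcal G$.* Let $S=\operatorname{supp}p$. A distribution $p'$ near $p$ is positive on $S$. If it has mass $\varepsilon>0$ outside $S$, write $p'=(1-\varepsilon)p^0+\varepsilon p^1$, with $p^0$ carried by $S$ and $p^1$ by its complement. The joint entropies satisfy
$$H(p')\ge(1-\varepsilon)H(p^0)+\varepsilon\ln(1/\varepsilon).$$
By the first step, the marginal entropies are Lipschitz near $p$. So there is a constant $C$, depending only on $p$, such that
$$I(p')\le I(p^0)+C\varepsilon-\varepsilon\ln(1/\varepsilon)<I(p)$$
for $p'$ close enough to $p$. (This infinite slope also underlies the optimality conditions of [Ma].) All maximizers near $p$ therefore have support $S$.

*The support is not constant on $\mathcal G$.* A strictly positive distribution is the midpoint of two different distributions with the same marginals, and one of them has smaller entropy. Hence $S\ne\Omega$. Relabelling the states of the units preserves $\mathcal G$ and acts transitively on $\Omega$. So some maximizer has a support other than $S$. $\square$

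**Proof of Theorem 5.3.** For $n<\nu$ we have $n<r$, and part (1) follows from Lemma 5.2. From now on let $n\ge\nu$, so that $\mathcal G=\mathcal M$.

*Some edges of $U$.* Suppose that $L=n_k$, $k\ge2$ and $2\le\ell\le n_1$. In a coupling with $n_k$ atoms, choose $\ell$ atoms with different first coordinates, and permute these coordinates cyclically. The old and the new coupling together have $n_k+\ell$ atoms.

Consider any coupling carried by these atoms. Unit $k$ fixes the mass of each unchanged atom, and the total mass of each changed atom and its replacement. Unit 1 then forces the $\ell$ new atoms to have equal masses. So the two couplings span an edge $F_\ell$ with
$$|S_{F_\ell}|=n_k+\ell,\qquad\operatorname{rk}F_\ell=n_k+\ell-1 .$$

*Exceptional systems.* By moving $q$ in $\Psi_F(q,\mu)$, every point of $\mathcal M$ can be joined to the fibre over a vertex. All vertices have $n_2<n$ atoms, so these fibres are connected. The vertices correspond to the maps $\Omega_2\to\Omega_1$ that take all values equally often. Any two such maps are linked by a sequence of exchanges of two values. Each exchange is an edge of type $F_2$, and it lifts to a path in $\mathcal M$ because $n\ge n_2+2$. Thus $\mathcal M$ is connected.

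*Part (2).* The cells over $F^\circ$ have dimension at most $n-\operatorname{rk}F\le n-\nu$, with equality for the top cells over a vertex with $\nu$ atoms. This gives the dimension, and $\widetilde H_j(\mathcal M)=0$ for $j>n-\nu$. Lemma 5.1(1) gives $\widetilde H_j(\mathcal M)=0$ for $j<n-r$.

Now let $j\ge0$ and $s:=n-j\in\{\nu,\dots,r\}$. If some vertex has $s$ atoms, then $\widetilde H_j(\mathcal M)\ne0$ by Lemma 5.1(2). Otherwise Theorem 4.2 shows that $L=n_k$, $k\ge2$ and $s=n_k+\ell-1$ with $2\le\ell\le n_1$, where $\ell=2$ if $k\ge3$. There are three possibilities.

- If $j\ge1$, then $|S_{F_\ell}|=s+1\le n$, and Lemma 5.1(2) gives $\widetilde H_j(\mathcal M)\ne0$.
- If $j=0$ and $\ell=2$, then $n=n_k+1$. By (6.1), $\operatorname{pr}(\mathcal M)$ is a finite set of vertices. It contains both endpoints of $F_2$, so $\mathcal M$ is disconnected.
- If $j=0$ and $\ell\ge3$, the system is exceptional.

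*Part (1).* The stated inequality reads $n\ge r+c+1$, and it is sufficient by Lemma 5.1(1). Suppose that $n\le r+c$. If the system is not exceptional, part (2) gives nonzero reduced homology in degree $\max(0,n-r)\le c$. If it is exceptional, then $n-r\le0$ and $n-\nu\ge2$, so $\widetilde H_1(\mathcal G)\ne0$. In this case $\mathcal G$ is not $c$-connected for any $c\ge1$. $\square$
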